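# Linearized worst-case design as a two-load problem in parametric and shape optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Allaire and Dapogny computed the linearized worst-case cost of an elastic structure under $L^2$ uncertainties on the body forces, together with its derivative with respect to the thickness or the shape. We give one short proof of both theorems. Completing a square and applying reciprocity turns the worst-case term into an ordinary objective function with two load cases, up to a quadratic error. Neither the state nor the adjoint state is differentiated with respect to the design. As in the original work, the integrand of the cost is $C^2$ with bounded Hessian, and the derivative is taken where the sensitivity to the load is nonzero. Shape differentiability holds for Lipschitz domains, and the boundary form of the derivative holds when the state and adjoint states are in $H^2$. The method extends to $L^\infty$ uncertainties on the thickness or the Lamé moduli when the sensitivities are nonzero almost everywhere, with $H^2$ fields and Lipschitz moduli in the case of shapes.

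## Contents

1. Introduction
2. General setting and notations
3. Worst-case design under uncertain body forces
4. Worst-case design under uncertain coefficients

## 1. Introduction

The loads on a structure are usually known only up to a small error, and the worst cost compatible with that error is expensive to compute. Allaire and Dapogny [1] replace it by the worst value of the first-order expansion of the cost; see also Diehl, Bock and Kostina [4] in nonlinear programming. Two statements are designated as main results in [1]: Theorem 1, for the thickness of a plate, and Theorem 9, for the shape of a body. They express the linearized worst case under uncertain body forces as the nominal cost plus a norm involving the adjoint state, and its derivative in terms of three adjoint states. (Numbering refers to the first HAL version of [1].)

The difficulty is that the functional to be differentiated already contains an adjoint state. This has been handled in two ways.

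- *By nested Lagrangians.* Lemmas 2 and 10 of [1] apply Céa's method [2] to the adjoint equation, and then again to the state on which that equation depends. This is done separately in each setting, and relies on the differentiability of both fields with respect to the design.
- *By direct differentiation.* One differentiates the state and adjoint equations, then eliminates the two derivatives. See [1, Remark 3], where this route is judged much heavier for shapes, and [11] for a recent discrete version.

The present article removes the adjoint state *before* differentiating. The worst load of the reference design is frozen and regarded as a second load case. Only the usual first-order formula for an integral of displacements is then needed, and we prove it in a few lines from a Lipschitz estimate.

The ingredients have precedents. Freezing a maximizer is Danskin's idea [3]. Obtaining the gradient of a squared sensitivity from a single directional derivative is familiar from Hessian-vector products [10] and from the first-order second-moment method [7]. Dispensing with the derivative of the state goes back at least to Ito, Kunisch and Peichl [6]; see also [8, 9]. Lemma 1 below is a variant of their argument. The formulas themselves are those of [1]. Our contribution is the reduction to a two-load problem and the resulting proof.

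Section 2 presents the idea and one abstract lemma. Section 3 proves Theorems 1 and 9 of [1]. Section 4, which the main proof does not use, recovers Theorems 6, 8 and 11 of [1] with small corrections. Uncertainties on the position of the boundary [1, Theorems 13 and 15] are not treated here.

## 2. General setting and notations

We first describe the argument informally. Let $t$ be a variation of the design, and let $G_t$ be the gradient of the cost with respect to the load. The linearized worst case adds $m\|G_t\|$ to the cost. With $\xi=G_0$,
$$\|G_t\|^2=2\langle G_t,\xi\rangle-\|\xi\|^2+\|G_t-\xi\|^2 .$$
The last term is quadratic in $t$. The first is the response of the cost to the *fixed* extra load $2\xi$, so it can be written with two displacements and no adjoint state.

Functions of displacements will be differentiated with the following lemma. It says that, to first order, the exact fields may be replaced in the Lagrangian by any nearby ones.

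**Notations.** The variation $t$ lies in a normed space, with norm $|t|$. The symbols $O(t)$ and $o(t)$ stand for $O(|t|)$ and $o(|t|)$ as $t\to0$, uniformly in the direction of $t$.

**Lemma 1.** *Let $X$ be a Hilbert space. For small $t$, let $\mathbf a_t$ be a bounded bilinear form on $X$, let $L_t\in X^*$ and $K_t\in C^1(X)$, and let $U^t\in X$ satisfy $\mathbf a_t(U^t,\cdot)=L_t$. Write $U=U^0$. Assume that*

1. *$\mathbf a_t=\mathbf a_0+O(t)$ and $U^t=U+O(t)$ in norm;*
2. *$K_t'(W)\to K_0'(U)$ in $X^*$ as $(t,W)\to(0,U)$;*
3. *$P\in X$ satisfies $\mathbf a_0(\cdot,P)=-K_0'(U)$.*

*Then, for any $\bar U^t=U+O(t)$ and $\bar P^t=P+o(1)$ in $X$,*
$$K_t(U^t)=K_t(\bar U^t)+\mathbf a_t(\bar U^t,\bar P^t)-L_t(\bar P^t)+o(t).\tag{1}$$

*Proof.* Put $W=U^t-\bar U^t=O(t)$. By the mean value theorem,
$$K_t(U^t)-K_t(\bar U^t)=K_0'(U)W+o(t)=-\mathbf a_0(W,P)+o(t)=-\mathbf a_t(W,\bar P^t)+o(t).$$
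Finally, $\mathbf a_t(W,\bar P^t)=L_t(\bar P^t)-\mathbf a_t(\bar U^t,\bar P^t)$. $\square$

## 3. Worst-case design under uncertain body forces

### 3.1. The model problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Its boundary consists of a clamped part $\Gamma_D$ of positive measure, a part $\Gamma_N$ carrying a load $g\in L^2(\Gamma_N)^d$, and a free part $\Gamma$, possibly empty. Let $Ae=2\mu e+\lambda\operatorname{tr}(e)I$, with $\mu>0$ and $\lambda+2\mu/d>0$. Let the thickness $h\in L^\infty(\Omega)$ be bounded below by a positive constant. On $V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_D\}$, the form
$$a(v,w)=\int_\Omega hAe(v):e(w)\,dx,\qquad e(v)=\tfrac12(\nabla v+\nabla v^T),$$
is symmetric, and coercive by Korn's inequality. The displacement under the load case $(f,g)$ is the solution $u\in V$ of
$$a(u,v)=\int_\Omega f\cdot v\,dx+\int_{\Gamma_N}g\cdot v\,ds\qquad\forall v\in V.$$

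Two settings are treated together.

- **(P) Parametric optimization.** Here $f\in L^2(\Omega)^d$. A variation $t=s\in L^\infty(\Omega)$ replaces $h$ by $h_t=h+s$. We set $T=I$.
- **(S) Shape optimization.** Here $h_t=h=1$ and $f\in H^1(\mathbb R^d)^d$. A variation is a field $t=\theta\in W^{1,\infty}(\mathbb R^d,\mathbb R^d)$ that vanishes on $\Gamma_D\cup\Gamma_N$. We set $T=I+\theta$.

In both settings, $\Omega_t=T(\Omega)$ and $\omega_t=\det\nabla T$. A field of the varied design is written $v_t$, and its pull-back to $\Omega$ is $v^t=v_t\circ T$. We use three standard facts.

**(a) Transport.** If $\phi\in W^{1,r}(\mathbb R^d)$ with $1\le r<\infty$, then
$$\phi\circ T=\phi+\nabla\phi\cdot\theta+o(t)\quad\text{in }L^r.\tag{2}$$
Indeed, the remainder is $\int_0^1(\nabla\phi\circ(I+\tau\theta)-\nabla\phi)\cdot\theta\,d\tau$, and $\nabla\phi\circ(I+\tau\theta)\to\nabla\phi$ in $L^r$; see [5, Chapter 5]. In particular, $\phi\circ T=\phi+O(t)$ in $L^2$ if $\phi\in H^1$, and in $H^1$ if $\phi\in H^2$. Since $\omega_t=1+\operatorname{div}\theta+o(t)$, the divergence theorem gives, for $\Phi\in W^{1,1}_{\rm loc}(\mathbb R^d)$,
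$$\int_{\Omega_t}\Phi\,dx=\int_\Omega\Phi\,dx+\int_\Gamma\Phi\,\theta\cdot n\,ds+o(t).\tag{3}$$

**(b) Stability.** Pulled back to $V$, the elasticity form of the varied design is
$$a_t(v,w)=\int_\Omega h_tAe_t(v):e_t(w)\,\omega_t\,dx,\qquad e_t(v)=\operatorname{sym}\big(\nabla v\,(\nabla T)^{-1}\big).$$
Thus $a_t=a+O(t)$, and $a_t$ is uniformly coercive for small $t$. If $a_t(v^t,\cdot)=\ell_t$ with $\ell_t=\ell_0+O(t)$ in $V^*$, then $a_t(v^t-v^0,\cdot)=O(t)$, so that
$$v^t=v^0+O(t)\quad\text{in }V.\tag{4}$$
By (a), this applies to the displacement under any fixed load case with the regularity of $(f,g)$.

**(c) Integrands.** Call a $C^1$ function $k$ on a Euclidean space *admissible* if $|\nabla k(y)|\le C(1+|y|)$. By dominated convergence, $Y\mapsto\nabla k(Y)$ is then continuous on $L^2$ of any finite measure. Hence $Y\mapsto k(Y)$ is $C^1$ from $L^2$ to $L^1$, and it maps $H^1_{\rm loc}$ into $W^{1,1}_{\rm loc}$.

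### 3.2. The linearized worst case and its derivative

Let $j=j(f,u)$ be of class $C^2$ with bounded second derivatives, as it is under the growth conditions of [1]. We write $j_f,j_u$ for its gradients, $j_{uu}$ for its Hessian in $u$, and $j_{uf}$ for the matrix $(\partial_{u_i}\partial_{f_l}j)_{il}$. For $m>0$, the cost and its linearized worst case are
$$\mathcal C=\int_\Omega j(f,u)\,dx,\qquad \tilde{\mathcal J}=\mathcal C+\sup_{\|\xi\|_{L^2}\le m}\frac{\partial\mathcal C}{\partial f}(\xi).$$

**Theorem A** ([1, Theorems 1 and 9]). *Define $p\in V$ by $a(p,v)=-\int_\Omega j_u\cdot v\,dx$ for all $v\in V$, and put $G=j_f-p$. Then*
$$\tilde{\mathcal J}=\int_\Omega j(f,u)\,dx+m\|G\|_{L^2(\Omega)^d}.\tag{5}$$
*If $G\neq0$, then $\tilde{\mathcal J}$ is Fréchet differentiable at $t=0$ in both settings. Put $c=m/(2\|G\|_{L^2(\Omega)^d})$, and define $q,z\in V$ by*
$$a(q,v)=2\int_\Omega G\cdot v\,dx,\qquad a(z,v)=-\int_\Omega(2j_{uf}G+j_{uu}q)\cdot v\,dx\qquad\forall v\in V.$$
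*Let $E=Ae(u):e(z)+Ae(p):e(q)$. In setting* (P),
$$\tilde{\mathcal J}'(h)(s)=\int_\Omega s\,\big(Ae(u):e(p)+cE\big)\,dx.\tag{6}$$
*In setting* (S), *if $u,p,q,z\in H^2(\Omega)^d$,*
$$\tilde{\mathcal J}'(\Omega)(\theta)=\int_\Gamma\Big(j+Ae(u):e(p)-f\cdot p+c\,\big(|G|^2+j_u\cdot q-f\cdot z+E\big)\Big)\theta\cdot n\,ds.\tag{7}$$

The $H^2$ hypothesis makes explicit the smoothness assumed throughout the shape calculus of [1] (see Remark 6 there). It gives a meaning to the traces in (7).

*Proof.* The proof has three steps.

• *Reciprocity.* Let $w$ be the displacement under a body force $\xi$ alone. Replacing $f$ by $f+\xi$ replaces $u$ by $u+w$. Moreover, $\int_\Omega j_u\cdot w=-a(p,w)=-\int_\Omega p\cdot\xi$. Therefore
$$\frac{\partial\mathcal C}{\partial f}(\xi)=\int_\Omega(j_f\cdot\xi+j_u\cdot w)\,dx=\int_\Omega G\cdot\xi\,dx,\tag{8}$$
and (5) follows from the Cauchy–Schwarz inequality.

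• *Reduction to two load cases.* Now fix $\xi=G$. In setting (S), $G$ belongs to $H^1(\Omega)^d$, and we extend it to $\xi\in H^1(\mathbb R^d)^d$. Let $q_t$ be the displacement of the varied design under the body force $2\xi$ alone, so that $q_0=q$. Complete the square, and apply (8) to the varied design with the load $2\xi$:
$$N(t):=\int_{\Omega_t}|G_t|^2dx=\int_{\Omega_t}k(f,\xi,u_t,q_t)\,dx+\int_{\Omega_t}|G_t-\xi|^2dx,\tag{9}$$
where
$$k(f,\xi,u,q)=2j_f(f,u)\cdot\xi+j_u(f,u)\cdot q-|\xi|^2$$
is an admissible integrand.

The last integral in (9) is $O(|t|^2)$. Indeed, $(f\circ T,u^t)=(f,u)+O(t)$ in $L^2$ by (a) and (b). As $\nabla j$ is Lipschitz, (4) gives $p^t=p+O(t)$. Hence $G_t\circ T$ and $\xi\circ T$ both equal $G+O(t)$ in $L^2(\Omega)^d$.

• *Differentiation.* Apply Lemma 2 below to the integral of $k$ in (9). Since $\nabla_uk=2j_{uf}G+j_{uu}q$ and $\nabla_qk=j_u$ at $t=0$, the adjoint states of $u$ and $q$ are $z$ and $p$. So $N$ is differentiable, and in the two settings respectively,
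$$N'(0)(s)=\int_\Omega sE\,dx,\qquad N'(0)(\theta)=\int_\Gamma\big(k-2G\cdot p-f\cdot z+E\big)\,\theta\cdot n\,ds .$$
Here $k-2G\cdot p=|G|^2+j_u\cdot q$. Lemma 2 with the single load case $(f,g)$ differentiates $\mathcal C$, the adjoint state being $p$. Since $\tilde{\mathcal J}=\mathcal C+m\sqrt N$ and $N(0)>0$, we have $\tilde{\mathcal J}'=\mathcal C'+cN'$, which is (6) and (7). $\square$

It remains to prove the classical formula for several load cases.

**Lemma 2.** *Let $U_t=(u_{1,t},\dots,u_{M,t})$ be the displacements under fixed load cases $(f_i,g_i)$, and let $F$ be a fixed vector-valued function. Assume that $g_i\in L^2(\Gamma_N)^d$, and that $F$ and the $f_i$ have components in $L^2(\Omega)$ in setting* (P), *and in $H^1(\mathbb R^d)$ in setting* (S). *Let $k$ be admissible, and define $p_i\in V$ by $a(p_i,v)=-\int_\Omega\nabla_{u_i}k(F,U_0)\cdot v\,dx$ for all $v\in V$.*

*Then $K(t)=\int_{\Omega_t}k(F,U_t)\,dx$ is Fréchet differentiable at $0$. In setting* (P),
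$$K'(0)(s)=\int_\Omega s\sum_iAe(u_i):e(p_i)\,dx.$$
*In setting* (S), *if all $u_i,p_i$ belong to $H^2(\Omega)^d$,*
$$K'(0)(\theta)=\int_\Gamma\Phi\,\theta\cdot n\,ds,\qquad \Phi=k(F,U_0)+\sum_i\big(Ae(u_i):e(p_i)-f_i\cdot p_i\big).$$

*Proof.* Use Lemma 1 on $X=V^M$, with $U=U_0$, $P=(p_1,\dots,p_M)$ and
$$\mathbf a_t(W,W')=\sum_ia_t(w_i,w_i'),\qquad K_t(W)=\int_\Omega k(F\circ T,W)\,\omega_t\,dx,$$
$$L_t(W)=\sum_i\Big(\int_\Omega(f_i\circ T)\cdot w_i\,\omega_t\,dx+\int_{\Gamma_N}g_i\cdot w_i\,ds\Big).$$
Its hypotheses hold by (a), (b) and (c).

First take $\bar U^t=U$ and $\bar P^t=P$. In setting (P), the three explicit terms in (1) add up to $K(0)+\int_\Omega s\sum_iAe(u_i):e(p_i)\,dx$, as required. In setting (S), each of them is differentiable in $\theta$ by (2) and (c), because $\omega_t$ and $(\nabla T)^{-1}$ are smooth functions of $\theta$ with values in $L^\infty$. So $K$ is differentiable.

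If the fields are in $H^2(\Omega)$, extend them to $H^2(\mathbb R^d)$, and take instead $\bar U^t=U\circ T$ and $\bar P^t=P\circ T$. These belong to $X$ because $T$ fixes $\Gamma_D$, and they are within $O(t)$ of $U$ and $P$ by (a). As $T$ also fixes $\Gamma_N$, changing variables in (1) gives
$$K(t)=\int_{\Omega_t}\Phi\,dx-\sum_i\int_{\Gamma_N}g_i\cdot p_i\,ds+o(t).$$
The function $\Phi$ is independent of $t$ and belongs to $W^{1,1}_{\rm loc}(\mathbb R^d)$, so (3) concludes the proof. $\square$

**Example.** For the compliance $j=f\cdot u$ with $g=0$, one finds $p=-u$, $G=2u$ and $z=-q$, where $q$ is the displacement under the body force $4u$. If $u\ne0$, then (6) becomes
$$\tilde{\mathcal J}'(h)(s)=-\int_\Omega s\Big(Ae(u):e(u)+\frac m{2\|u\|_{L^2}}Ae(u):e(q)\Big)dx.$$

**Remarks.**

- The worst perturbation is $mG/\|G\|_{L^2}=2cG$. So $cq$, the "second adjoint state" of [1] up to the factor $c$, is the displacement that this perturbation produces.
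- The integrand $j$ may also depend on $x$, with bounds on $j(x,0,0)$, $\nabla_yj(x,0,0)$ and $\nabla_y^2j$ that are uniform in $x$, where $y=(f,u)$. In setting (P), measurability in $x$ suffices, since (c) holds for such integrands. In setting (S), take $j$ of class $C^2$ in $(x,y)$, with $|\nabla_xj|\le C(1+|y|^2)$ and $|\nabla_x\nabla_yj|\le C(1+|y|)$. These bounds preserve $G\in H^1$, $G_t\circ T=G+O(t)$ and $\Phi\in W^{1,1}_{\rm loc}$, and the proof is unchanged.

## 4. Worst-case design under uncertain coefficients

We now let the uncertainty act on the stiffness. The Lamé moduli may depend on $x$, provided $A$ is uniformly positive definite and bounded. In setting (S) they are assumed Lipschitz on $\mathbb R^d$. Then $A\circ T$ replaces $A$ in $a_t$, and (b) remains valid. The cost is
$$\mathcal C=\int_\Omega j(u)\,dx+\int_{\Gamma_N}\psi(u)\,ds,$$
where $j$ and $\psi$ are $C^2$ with bounded second derivatives.

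The stiffness $hA$ is perturbed into $hA+\sum_i\delta_iB_i$, with $\|\delta_i\|_{L^\infty}\le m$. There are two cases.

- *Uncertain thickness*, in setting (P): $B_1=A$.
- *Uncertain moduli*, in either setting: $B_1e=2he$ and $B_2e=h\operatorname{tr}(e)I$.

We write $B_i'$ for $\partial B_i/\partial h$, and $\tilde{\mathcal J}=\mathcal C+\sup_\delta\frac{\partial\mathcal C}{\partial\delta}(\delta)$.

**Theorem B** ([1, Theorems 6, 8 and 11]). *Define $p\in V$ by*
$$a(p,v)=-\int_\Omega\nabla j(u)\cdot v\,dx-\int_{\Gamma_N}\nabla\psi(u)\cdot v\,ds\qquad\forall v\in V,$$
*and put $G_i=B_ie(u):e(p)$. Then $\tilde{\mathcal J}=\mathcal C+m\sum_i\|G_i\|_{L^1(\Omega)}$.*

*Assume that each $G_i$ is nonzero almost everywhere. Put $\varepsilon_i=\operatorname{sgn}G_i$ and $b(v,w)=\sum_i\int_\Omega\varepsilon_iB_ie(v):e(w)\,dx$. Define $q,z\in V$ by requiring, for all $v\in V$,*
$$a(q,v)=-b(u,v),\qquad a(z,v)=-b(p,v)-\int_\Omega\nabla^2j(u)q\cdot v\,dx-\int_{\Gamma_N}\nabla^2\psi(u)q\cdot v\,ds,$$
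*and let $E=Ae(u):e(z)+Ae(p):e(q)$. In setting* (P), *$\tilde{\mathcal J}$ is Fréchet differentiable, with*
$$\tilde{\mathcal J}'(h)(s)=\int_\Omega s\Big(Ae(u):e(p)+mE+m\sum_i\varepsilon_iB_i'e(u):e(p)\Big)dx .$$
*In setting* (S), *if $u,p,q,z\in H^2(\Omega)^d$, it is shape differentiable, with*
$$\tilde{\mathcal J}'(\Omega)(\theta)=\int_\Gamma\Big(j(u)+Ae(u):e(p)-f\cdot p+m\big(E+\nabla j(u)\cdot q-f\cdot z+\sum_i|G_i|\big)\Big)\theta\cdot n\,ds .$$

*Proof.* We follow the same three steps.

• *The worst case.* Lemma 1, with $\delta$ as the parameter, $\bar U=u$ and $\bar P=p$, gives $\frac{\partial\mathcal C}{\partial\delta}(\delta)=\sum_i\int_\Omega\delta_iG_i\,dx$. The supremum is attained at $\delta_i=m\operatorname{sgn}G_i$.

• *Freezing the signs.* Let $B_i^t$ be the tensor $B_i$ for the thickness $h_t$, and define
$$b_t(v,w)=\sum_i\int_\Omega\varepsilon_iB_i^te_t(v):e_t(w)\,\omega_t\,dx,\qquad H_i^t=\omega_tB_i^te_t(u^t):e_t(p^t).$$
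The worst-case term of the varied design is $m\sum_i\|H_i^t\|_{L^1(\Omega)}$. We claim that
$$\sum_i\|H_i^t\|_{L^1(\Omega)}=b_t(u^t,p^t)+o(t).\tag{10}$$

Drop the index $i$, and put
$$\rho=|\nabla u|+|\nabla p|,\qquad r_t=|t|\rho+|\nabla(u^t-u)|+|\nabla(p^t-p)|.$$
By (4), $r_t=O(t)$ in $L^2$. By bilinearity, $|H^t-G|\le C(\rho r_t+r_t^2)$. In particular $H^t\to G$ in $L^1$. Since $G\ne0$ almost everywhere, the measure of $S_t=\{|H^t-G|\ge|G|\}$ tends to $0$. Outside $S_t$, the function $H^t$ has the sign $\varepsilon$. Hence
$$0\le\int_\Omega\big(|H^t|-\varepsilon H^t\big)dx\le2\int_{S_t}|H^t-G|\,dx\le C\big(\|\rho\|_{L^2(S_t)}\|r_t\|_{L^2}+\|r_t\|_{L^2}^2\big)=o(t),$$
which proves (10).

• *Differentiation.* Define $q^t$ by $a_t(q^t,\cdot)=-b_t(u^t,\cdot)$. By (4), $q^t=q+O(t)$. Reciprocity eliminates the adjoint state:
$$b_t(u^t,p^t)=-a_t(q^t,p^t)=\int_\Omega\nabla j(u^t)\cdot q^t\,\omega_t\,dx+\int_{\Gamma_N}\nabla\psi(u^t)\cdot q^t\,ds=:K_t(u^t,q^t).$$
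Both integrands are admissible. Apply Lemma 1 on $V^2$, with $U^t=(u^t,q^t)$, $P=(z,p)$ and
$$\mathbf a_t\big((v,w),(v',w')\big)=a_t(v,v')+a_t(w,w')+b_t(v,w'),$$
the form $L_t$ being the pulled-back load $(f,g)$ acting on $v'$.

In setting (P), take $\bar U^t=U$ and $\bar P^t=P$. The explicit terms in (1) are affine in $s$, with linear part $\int_\Omega s\big(E+\sum_i\varepsilon_iB_i'e(u):e(p)\big)dx$.

In setting (S), take $H^2$ extensions composed with $T$, as in Lemma 2. Up to a constant, the explicit terms in (1) are
$$\int_{\Omega_t}\big(\nabla j(u)\cdot q+E-f\cdot z\big)\,dx+\sum_i\int_\Omega\varepsilon_i\,(G_i\circ T)\,\omega_t\,dx .$$
The first integral is differentiated by (3). By (2), the $i$-th term of the sum has derivative
$$\int_\Omega\varepsilon_i\operatorname{div}(G_i\theta)\,dx=\int_\Omega\operatorname{div}(|G_i|\theta)\,dx=\int_\Gamma|G_i|\,\theta\cdot n\,ds.$$

Finally, $\mathcal C$ is differentiated as in Lemma 2. The integral of $\psi$ only adds a constant to the explicit terms in (1), since $T$ fixes $\Gamma_N$. $\square$

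**Remarks.**

- Theorem B differs from the first version of [1] in three places. In formula (43) there, $e(u_h):e(u_h)$ should be $e(u_h):e(p_h)$. The same product should replace $Ae(u_h):e(p_h)$ in the exceptional set of Theorem 8. The term $-m\,f\cdot z$ is missing from the derivative in Theorem 11.
- Estimate (10) replaces [1, Lemma 7], which asserts that the $L^1$ norm is Fréchet differentiable at functions that are nonzero almost everywhere. Only Gateaux differentiability holds. For $v=-2G\mathbf 1_S$, the first-order remainder equals $\|v\|_{L^1}$, however small the set $S$ is.
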